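# A Short Proof of the Criterion for Equality of Resource Rate and Total Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resource rate of Wang and Wunder is the least rate of pairwise common causes that reproduces a multipartite distribution in a causal order. Their main theorem says that it is at least the total correlation, with equality exactly when some compatible sequence of models has no vanishing randomness. We give a short, self-contained proof for any number of parties with finite alphabets. The local random terms are taken to be mutually independent, a reading that the theorem requires. One entropy identity gives the lower bound and the necessity of the criterion. The same identity and one hashing step give its sufficiency.

## I. Introduction

Total correlation [1] is a basic measure of dependence among several random variables, and it serves as a secrecy monotone in multipartite cryptography [2]. The cost of generating a dependence can be larger than this measure. For two parties the cost is Wyner's common information [3], which may exceed the mutual information. Network versions of the generation problem are studied under the name of coordination [4]–[6].

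Wang and Wunder [7] consider a version in which every pair of parties has a common cause and the causes obey a no-signaling condition. They call the minimal cost the resource rate. By their Theorem 1, it equals the total correlation exactly when the causes can be chosen so that each party's output leaves only $o(n)$ bits of uncertainty about that party's causes. They indicate that Slepian–Wolf coding [9] removes redundant causes, and they defer the proof to an extended version [8]. We know of no other proof. We have not been able to consult [8], so we cannot compare the two arguments line by line, and we claim no priority for individual steps.

Several of our ingredients are familiar. The exchange of a common cause for a one-way message is known for two parties [10], [11]. Entropy inequalities that exploit the number of children of a latent variable appear in [12]. Our hashing step is Cover's random binning [13], in the threshold form used for general sources [14]. The idea of applying binning to the causes is that of [7].

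In this paper, we read a causal model as a protocol in which the parties act once each, in turn. The chain rule then gives an exact formula for the gap between the entropy received by the parties and the total correlation of their outputs. Both directions of the theorem rest on this formula. The protocol view also makes the no-signaling condition automatic after compression. The proof uses no typical sequences, no soft covering and no coding theorem. Beyond basic properties of entropy, it needs only the inequalities of Fano, Markov and Chebyshev.

### A. Notations

The number $m$ of parties is fixed, and $X_{1:m}=(X_1,\dots,X_m)$ has law $P$ on a product of finite sets $\mathcal X_i$. We use base-2 logarithms. Total variation $\mathrm{TV}$ is normalized to lie in $[0,1]$. The letter $p$ denotes probability mass functions within a model. The output block of party $i$, called $X_i^n$ in [7], is written $Y_i$, and $Y:=Y_{1:m}$.

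## II. Preliminaries

We first recall total correlation and two running examples from [7]. The total correlation is

$$
C(X_{1:m}):=\sum_{i=1}^m H(X_i)-H(X_{1:m}),
$$

which we abbreviate to $C$. Measuring a GHZ state in the computational basis gives the *common bit*, in which all the $X_i$ equal one fair bit. Here $C=m-1$. Measuring it in the Hadamard basis gives the *parity distribution*, which is uniform on binary vectors of even weight. Here $C=1$.

Two laws at distance $\epsilon$ on a set of size $M$ can be coupled to disagree with probability $\epsilon$. By Fano's inequality, their entropies differ by at most $1+\epsilon\log M$. Applying this to the joint law and to each marginal gives

$$
\mathrm{TV}(P_Y,P^{\otimes n})\to0\quad\Longrightarrow\quad C(Y)=nC+o(n). \tag{1}
$$

## III. The causal model as a protocol

We now restate the definitions of [7] and put them in the form used by the proof.

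**Definition 1 (Causal model).** A model of length $n$ has a latent variable $\omega_{i,j}=\omega_{j,i}$ in a finite set $\Omega_{i,j}$ for each pair of parties. These variables may be dependent. Write $\omega$ for all of them and $\omega_i:=(\omega_{i,j})_{j\ne i}$. Party $i$ has a local random term $u_i$ and outputs $Y_i=f_i(\omega_i,u_i)\in\mathcal X_i^n$. The *rate* and the *error* of the model are

$$
\frac1n\sum_{i<j}\log|\Omega_{i,j}|\qquad\text{and}\qquad \mathrm{TV}(P_Y,P^{\otimes n}).
$$

Given an order of the parties, we number them accordingly and split $\omega_j$ into

$$
A_j:=(\omega_{i,j})_{i<j},\qquad B_j:=(\omega_{j,l})_{l>j}.
$$

**Definition 2 (Compatibility).** A model is *ordered* if $\omega,u_1,\dots,u_m$ are mutually independent and, in some order of the parties,

$$
I(\omega_1,\dots,\omega_{j-1};B_j\mid A_j)=0,\qquad j=2,\dots,m. \tag{2}
$$

A *sequence* consists of one ordered model for each length $n$, all with the same order. It is *compatible* with $P$ if its error tends to zero.

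**Definition 3 (Resource rate).** The rate of a sequence is the upper limit of the rates of its models. The resource rate $R^*$ is the infimum of the rates of compatible sequences.

The resource rate is finite, since every latent variable can hold the same sample of $P^{\otimes n}$. Two points about these definitions need comment.

1. *Local terms.* In [7], independence of the local terms is printed as $I(u_i;u_j)=0$. It must be read as mutual independence. Otherwise the three-party parity distribution, whose coordinates are pairwise independent, could be produced by the local terms alone. This would give $R^*=0<C$, contradicting both the theorem and the value $R^*=2$ stated in [7].

2. *Random codebooks.* In [7], the structural equations may be drawn at random, with the error averaged over the draw. Some draw has error at most the average. The same holds for the error plus $\frac1n\sum_iH(\omega_i|Y_i)$, and conditioning on the draw does not increase these entropies on average. Fixing the draw therefore changes neither $R^*$ nor the criterion below.

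In a *protocol*, the parties act in turn. Party $j$ receives the messages $A_j$, draws $(B_j,Y_j)$ from a kernel $q_j(\cdot\,|A_j)$ with private coins, and sends $\omega_{j,l}$ to each later party $l$. The resulting law is

$$
p(\omega,y)=\prod_{j=1}^m q_j(b_j,y_j\mid a_j). \tag{3}
$$

**Lemma 1.** The laws of $(\omega,Y)$ in ordered models are exactly the laws of protocols.

## IV. Overview of main results

A model can spend more than the total correlation in two ways, both described in [7]. We treat each with one lemma.

*1. Vanishing randomness.* A party's output may fail to determine its latent variables. The next lemma shows that this accounts for the whole gap between received entropy and total correlation.

**Lemma 2.** Every ordered model satisfies

$$
\max_i H(\omega_i|Y_i)\;\le\;\sum_j H(A_j)-C(Y)\;\le\;\sum_i H(\omega_i|Y_i). \tag{4}
$$

*2. Redundant messages.* The messages to party $j$ may occupy more than $H(A_j)$ bits. For $i<j$, let $\omega_{1:i-1,j}:=(\omega_{1,j},\dots,\omega_{i-1,j})$ and

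$$
Z_{i,j}:=-\log p(\omega_{i,j}\mid\omega_{1:i-1,j}).
$$

The chain rule gives $\sum_{i=1}^{j-1}\mathbb E Z_{i,j}=H(A_j)$. A message can be shortened to about any length that $Z_{i,j}$ rarely exceeds.

**Lemma 3.** Take an ordered model and numbers $\ell_{i,j},s\ge0$. There is an ordered model of the same length and order in which the pair $i<j$ uses at most $\lceil\ell_{i,j}+s\rceil$ bits, and whose output law is within total variation

$$
\sum_{i<j}\big(\Pr[Z_{i,j}>\ell_{i,j}]+2^{-s}\big) \tag{5}
$$

of the original output law.

These lemmas yield Theorem 1 of [7].

**Theorem 1 (Wang and Wunder).** Under Definitions 1–3, every law $P$ on finite alphabets satisfies $R^*\ge C$. Equality holds if and only if some compatible sequence satisfies

$$
H(\omega_i|Y_i)=o(n)\qquad\text{for all } i. \tag{6}
$$

If there is no such sequence, then $R^*>C$.

Condition (6) is the condition $H(\omega_i|X_i^n)\le n\delta$ of [7], where $\delta\to0$. Nothing is assumed about the rate of the sequence in (6), which may even be infinite.

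## V. Proofs

### A. Proof of Lemma 1

The tuples $(\omega_1,\dots,\omega_{j-1})$ and $(B_1,\dots,B_{j-1})$ contain the same variables, including those of $A_j$. Hence (2) is equivalent to

$$
p(\omega)=\prod_j p(b_j|a_j).
$$

Structural equations with independent local terms give

$$
p(y|\omega)=\prod_j p(y_j|a_j,b_j).
$$

Every conditional law of this form arises from such equations: let $u_j$ be a table with one independent sample of $p(\cdot\,|a_j,b_j)$ for each $(a_j,b_j)$, and let $f_j$ look up the entry.

The product of the two formulas has the form (3). Conversely, both follow from (3) on writing $q_j(b,y|a)=q_j(b|a)\,q_j(y|a,b)$ and summing over the outputs. ∎

### B. Proof of Lemma 2

By (3),

$$
H(\omega,Y)=\sum_j H(B_j,Y_j|A_j)=\sum_j\big[H(Y_j)+H(\omega_j|Y_j)-H(A_j)\big].
$$

Since $H(\omega,Y)=H(Y)+H(\omega|Y)$, this rearranges to

$$
\sum_jH(A_j)-C(Y)=\sum_jH(\omega_j|Y_j)-H(\omega|Y). \tag{7}
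$$

Fix $i$. Every latent variable belongs to two parties, so it occurs in some $\omega_j$ with $j\ne i$. Therefore

$$
0\le H(\omega|Y)\le\sum_{j\ne i}H(\omega_j|Y_j).
$$

Substituting these two bounds in (7) gives (4). ∎

### C. Proof of Lemma 3

View the model as a protocol, with its kernels defined arbitrarily on inputs of probability zero. For each value $a$ of $\omega_{1:i-1,j}$, form the list

$$
L_{i,j}(a):=\{w\in\Omega_{i,j}: p(w|a)\ge2^{-\ell_{i,j}}\},
$$

taken to be empty if $p(a)=0$. It has at most $2^{\ell_{i,j}}$ members. Let $g_{i,j}$ be a uniformly random function from $\Omega_{i,j}$ to the strings of $\lceil\ell_{i,j}+s\rceil$ bits.

In the new protocol, each message is replaced by its hash under $g_{i,j}$. Party $j$ decodes in the order $i=1,\dots,j-1$. It takes $\hat\omega_{i,j}$ to be the first member of $L_{i,j}(\hat\omega_{1:i-1,j})$ with the received hash, or a fixed default if there is none. It then applies $q_j$ to the decoded messages, keeps the output, and sends the hashes of the outgoing messages. For each fixed choice of the hash functions this is a protocol, and so it is an ordered model by Lemma 1.

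Run the old and new protocols with the same private coins. Call a pair $i<j$ *good* if, in the old run, $\omega_{i,j}$ lies in $L_{i,j}(\omega_{1:i-1,j})$ and no other member of that list has the same hash. If all pairs are good, induction on $j$, and on $i$ for each $j$, shows that every decoded message equals the old one. The outputs then agree.

The old run is independent of the hash functions. A pair therefore fails to be good with probability at most

$$
\Pr[Z_{i,j}>\ell_{i,j}]+2^{\ell_{i,j}}\,2^{-\ell_{i,j}-s}.
$$

So the outputs disagree with probability at most (5), on average over the hash functions. Fix a choice that does no worse than the average. ∎

### D. Proof of Theorem 1

Both directions use a diagonal argument. Suppose that for every $t\ge1$ some sequence has rate at most $r+1/t$ and upper limit of errors at most $1/t$. One order occurs for infinitely many $t$, so we may assume that all these sequences share it. Choose $n_1<n_2<\cdots$ so that, from length $n_t$ on, the models of the $t$-th sequence have rate at most $r+2/t$ and error at most $2/t$. Use the $t$-th sequence for $n_t\le n<n_{t+1}$, and the first one below $n_1$. The result is a compatible sequence of rate at most $r$. In particular, the infimum $R^*$ is attained.

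*Lower bound and necessity.* Take a compatible sequence of rate $R^*$. By (4) and (1),

$$
\sum_{i<j}\log|\Omega_{i,j}|\;\ge\;\sum_jH(A_j)\;\ge\;nC+\max_iH(\omega_i|Y_i)-o(n).
$$

Dividing by $n$ gives

$$
R^*\ge C+\limsup_{n\to\infty}\frac1n\max_iH(\omega_i|Y_i).
$$

Thus $R^*\ge C$, and equality forces (6).

*Sufficiency.* Take a compatible sequence satisfying (6). By (4) and (1),

$$
\sum_{i<j}\mathbb EZ_{i,j}=\sum_jH(A_j)=nC+o(n). \tag{8}
$$

The variables $Z_{i,j}$ need not be concentrated near their means, so we will repeat the model a fixed number of times before hashing.

We first bound their tails. Put $c:=2+\max_j\log|\mathcal X_j|$. Since $p(\omega_{i,j}|\omega_{1:i-1,j})\ge p(\omega_{1:i,j})\ge p(\omega_j,Y_j)$, we have

$$
0\le Z_{i,j}\le-\log p(Y_j)-\log p(\omega_j|Y_j).
$$

The first term on the right exceeds $(c-1)n$ with probability at most $|\mathcal X_j|^n2^{-(c-1)n}\le2^{-n}$. By Markov's inequality, the second exceeds $n$ with probability at most $H(\omega_j|Y_j)/n$. Hence

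$$
\Pr[Z_{i,j}>cn]\to0. \tag{9}
$$

Fix $\eta>0$ and an integer $k\ge c^2/\eta^3$, and run $k$ independent copies of the protocol of length $n$. The result is a protocol of length $kn$. Its error is at most $k$ times the original error, so it tends to zero. Its variable $Z^{(k)}_{i,j}$ is a sum of $k$ independent copies of $Z_{i,j}$.

By (9), with probability $1-o(1)$ all $k$ summands equal their truncations at $cn$. Each truncation has mean at most $\mathbb EZ_{i,j}$ and variance at most $c^2n^2$. With $\ell_{i,j}:=k(\mathbb EZ_{i,j}+n\eta)$, Chebyshev's inequality gives

$$
\Pr\big[Z^{(k)}_{i,j}>\ell_{i,j}\big]\le\frac{kc^2n^2}{(kn\eta)^2}+o(1)\le\eta+o(1).
$$

Apply Lemma 3 to the repeated protocol with $s=\sqrt n$. By (8), we obtain ordered models of length $kn$ with

$$
\text{rate}\le C+\binom m2\eta+o(1),\qquad \text{error}\le\binom m2\eta+o(1).
$$

For an arbitrary length $N$, take $n=\lceil N/k\rceil$ and let each party keep its first $N$ letters. This does not increase the error, and it multiplies the rate by $kn/N\to1$. Since $\eta$ is arbitrary, the diagonal argument gives $R^*\le C$. ∎

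### E. The two examples

We finish by recovering the two values quoted after the theorem in [7].

For the common bit, party 1 draws $n$ fair bits and sends them to everyone. Then $H(\omega_i|Y_i)=0$ for all $i$, so $R^*=C=m-1$.

For the parity distribution with $m\ge2$, each of the first $m-1$ parties outputs $n$ fair bits and sends them to party $m$, which outputs their sum modulo 2. This model has rate $m-1$. All three expressions in (4) equal $(m-2)n$, so both bounds of Lemma 2 are tight.

Optimality follows from the known dual total correlation bound (see [15]). In any compatible sequence the outputs are independent given $\omega$, so

$$
H(\omega)\ge H(Y)-\sum_iH(Y_i|\omega)\ge H(Y)-\sum_iH\big(Y_i\,\big|\,(Y_j)_{j\ne i}\big)=(m-1)n-o(n).
$$

The last step uses the continuity of entropy from Section II. Thus $R^*=m-1$, while $C=1$.
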